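\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{A sharp merging theorem for admissible notions\\ of iterated conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castronovo and Sanfilippo compared eight notions of iterated conditioning and found that only the one due to Gilio and Sanfilippo keeps all the basic properties they examined. We compare that notion with every \emph{admissible} one. A notion is admissible if it obeys the compound prevision theorem and the total probability identity behind Bayes' Rule, and if its conjunction agrees in probability with those of de Finetti and Soboci\'nski whenever these two coincide. No independence principle, invariance or payoff rule is assumed. Consider formulas nested level by level to depth $d$, with at most $N$ antecedents at each level, all of prevision at least $q\in(0,1)$. We bound the relative entropy of their joint distribution with respect to the Gilio--Sanfilippo one. For fixed $d$ and $q$, we prove that the worst case is asymptotic to $(\log_{1/(1-q)}N)^d\ln\ln N$. Hence, along a fixed list of $N$ conditional events with antecedents of probability at least $q$, the previsions of each conditional given the earlier ones merge with those of Gilio and Sanfilippo: the expected sum of the squared differences is $O(\ln N\ln\ln N)$. For independent repetitions of two conditional events whose nine constituents have positive probability, the deviations of the iterated conditional are square-summable, and every square-summable sequence of small norm occurs.
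\end{abstract}

\section{Introduction}

Once the probability of \emph{if $H$ then $A$} is identified with $P(A|H)$ (\cite{adams,definetti}), it remains to evaluate conjunctions of conditionals, and conditionals whose antecedents are themselves conditionals. The second task arises whenever an agent reasons from conditional information. Many solutions have been proposed, and they give different numbers.

One tradition keeps compound and iterated conditionals three-valued. Another treats them as random quantities (\cite{mcgee,stalnakerjeffrey,kaufmann}). In the version developed under coherence by Gilio and Sanfilippo (\cite{gs14,gs21}), the iterated conditional $|_{gs}$ has the form
\begin{equation}\label{eq:structure}
X|Y=X\wedge Y+\mu\,\no Y,
\end{equation}
where $\mu$ is its own prevision. The previsions of the underlying conjunctions agree with the canonical probability on the Boolean algebra of conditionals (\cite{fgh,fggs22,fggs23}).

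Castronovo and Sanfilippo \cite{cs} compared $|_{gs}$ with seven rivals. The trivalent notions of Cooper--Calabrese, de Finetti and Farrell violate the compound prevision theorem. Four further notions, obtained by inserting trivalent conjunctions in (\ref{eq:structure}), violate the version of Bayes' Rule that relies on total probability. This leaves open how different from $|_{gs}$ a notion that passes these tests can be. The question matters because the values of the Gilio--Sanfilippo conjunction embody McGee's independence principle \cite{mcgee}, which is disputed (\cite{lance,bradley}; see also \cite{cantwell}). One might expect that giving it up allows a wholly different theory.

We answer the question for the notions that satisfy both laws for finite conjunctions and also meet one logical requirement: when the conjunctions of de Finetti and Soboci\'nski are the same conditional event, the conjunction has the probability of that conditional event. We call these notions \emph{admissible}. They can differ from $|_{gs}$ already on four elementary cases. The main result is that their total disagreement with $|_{gs}$ is small, and we find its exact order and leading constant.

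More precisely, take any finite family of formulas, nested level by level to depth $d$, with at most $N$ antecedents at each level, all of prevision at least $q$. The consequents, and the dependencies among the events, are arbitrary. Then the relative entropy of any admissible theory with respect to the Gilio--Sanfilippo theory, on this family, is at most
\[
(m+m^2+\dots+m^d)\ln m,\qquad m=\lceil\log_{1/(1-q)}N\rceil+1/q
\]
(Theorem \ref{thm:upper}). For fixed $d$ and $q$ the bound is asymptotically attained as $N\to\infty$ (Theorem \ref{thm:sharp}). In particular, let an agent update by Bayes' Rule along a long fixed list of conditional events whose antecedents have probability at least $q$. Whichever admissible notion the agent uses, its previsions are close in mean square to those of $|_{gs}$ (Theorem \ref{thm:merge}). For independent repetitions of a pair of conditional events with nine constituents of positive probability, the possible sequences of deviations are, up to scale, exactly the square-summable ones (Theorem \ref{thm:l2}). Thus the independence principle can fail in individual cases, but along such repetitions it holds in the limit without being assumed.

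Several tools come from earlier work. The link between compound conditionals and linear orders is found in \cite{fgh}. That choice probabilities determine the one-step probabilities of a random order, though not its law, is classical in random utility theory (\cite{blockmarschak,falmagne,fishburn}) and reappears for min-wise independent permutations (\cite{broder}). Merging of opinions goes back to Blackwell and Dubins \cite{blackwelldubins}, and its derivation from an entropy bound to Solomonoff \cite{solomonoff}. Those results start from a domination of one probability by another. Here the entropy bound is derived from the logic of conditionals. To our knowledge that bound, its sharpness and the results on repetitions are new.

Section \ref{sec:prelim} gives the definitions, and Section \ref{sec:orders} relates admissible notions to random orders. Section \ref{sec:merge} contains the merging theorem and examples on its hypotheses. Section \ref{sec:rep} treats independent repetitions, and Section \ref{sec:concl} summarizes the results. Three longer proofs are in Appendix \ref{app}.

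\section{Preliminary notions and results}\label{sec:prelim}

\subsection{Conditional events and trivalent conjunctions}

Let $\A$ be a Boolean algebra of events, with sure event $\Omega$, and let $P$ be a finitely additive probability on it. We write $AB$ for $A\wedge B$ and $A\subseteq B$ for logical implication. The conditional event $A|H$ is true on $AH$, false on $\no AH$ and void on $\no H$. Thus $A|H=AH|H$, and the negation of $A|H$ is $\no A|H$. Except in Remark \ref{rem:zero}, antecedents have positive probability.

The conjunctions of de Finetti and of Soboci\'nski, which underlie the three trivalent iterated conditionals of \cite{cs}, are
\begin{align*}
(A|H)\wedge_K(B|K)&=AHBK\,|\,(HK\vee\no AH\vee\no BK),\\
(A|H)\wedge_S(B|K)&=(A\vee\no H)(B\vee\no K)\,|\,(H\vee K).
\end{align*}
They differ exactly where one conjunct is true and the other is void. So they coincide if and only if $AH\subseteq K$ and $BK\subseteq H$, and then both equal $AHBK|(H\vee K)$.

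\subsection{Admissible notions of iterated conditioning}

We assume nothing about the possible values of a conjunction and work only with its prevision.

\begin{definition}\label{def:adm}
An \emph{admissible extension} of $P$ assigns to each finite family $\F$ of conditional events a number $z(\F)\ge0$, the prevision of their conjunction, so that $z(\emptyset)=1$ and
\begin{itemize}
\item[(A1)] $z(\F)=z(\F\cup\{A|H\})+z(\F\cup\{\no A|H\})$ for every $\F$ and $A|H$;
\item[(A2)] $z(\{A|H,B|K\})=P(AHBK|H\vee K)$ whenever $AH\subseteq K$ and $BK\subseteq H$.
\end{itemize}
\end{definition}

Condition (A1) is the identity behind the second version of Bayes' Rule in \cite{cs}, here required for all finite families. Condition (A2) asks for agreement with the two trivalent logics where they agree with each other. It includes $z(\{A|H\})=P(A|H)$.

Let $\A'$ be the Boolean algebra freely generated by the conditional events, subject only to $\no{A|H}=\no A|H$. By (A1), the values of $z$ on the $2^n$ signed versions of $n$ generators form a probability distribution, and these distributions are consistent under marginalization. Also by (A1), $z$ vanishes on a family that contains a conditional event and its negation. Hence $z$ extends uniquely to a finitely additive probability $\PP$ on $\A'$, with which we identify it.

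For $X,Y\in\A'$ with $\PP(Y)>0$, the \emph{compound prevision theorem} states that the iterated conditional has prevision
\begin{equation}\label{eq:cpt}
\PP(X|Y)=\PP(X\wedge Y)/\PP(Y).
\end{equation}
A notion of iterated conditioning is \emph{admissible} if its previsions are given by (\ref{eq:cpt}) for an admissible extension. Since $\PP$ is a probability, such a notion satisfies the Fr\'echet--Hoeffding bounds and both versions of Bayes' Rule.

Deeper nesting is obtained by repeating the construction, in the spirit of \cite{cfgs}. The \emph{formulas of depth $0$} are the events. The \emph{formulas of depth $\ell$} are the Boolean combinations of expressions $X|Y$, with $X,Y$ of depth $\ell-1$. We call such a $Y$ an \emph{antecedent of level $\ell$}. The symbol $\Omega$ denotes the tautology at every depth, and a formula $X$ is raised by one level by writing $X|\Omega$.

\begin{definition}
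An \emph{admissible theory of depth $d$} is a sequence $\PP_0=P,\PP_1,\dots,\PP_d$ in which each $\PP_\ell$ is an admissible extension of $\PP_{\ell-1}$. It evaluates every formula of depth at most $d$ whose antecedents, at all levels, have positive prevision. We omit the subscript.
\end{definition}

The levels have to be kept distinct. By Stalnaker's argument \cite{stalnaker}, a single operation with $X|\Omega=X$ can satisfy (A1) and (A2) over its own values only in trivial cases.

\subsection{The Gilio--Sanfilippo theory}

We use the product representation that originates with van Fraassen \cite{vanfraassen}; for iterated products see also \cite{bacon}. Let $\W_0$ be the set of atoms of a finite subalgebra containing the events involved, with the probability $P$. Let $\W_\ell=\W_{\ell-1}^{\mathbb N}$ carry the product probability. We write $\GG$ for all these probabilities. If $\GG(Y)>0$, then $X|Y$ is true at $(w_1,w_2,\dots)$ when $X$ is true at the first $w_t$ at which $Y$ is true. The probabilities of formulas do not depend on the subalgebra chosen.

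Call \emph{actual case} of a point of $\W_\ell$ the atom obtained by taking the first term $\ell$ times. The conditional expectations of formulas given the actual case are the random quantities of Gilio and Sanfilippo. Indeed, condition on $w_1$. A conjunction of conditional events then has value $0$ if some conjunct is false, and otherwise its value is the prevision of the conjunction of the void conjuncts. This is the definition used in \cite{gs21}. For two conditional events, with $x=P(A|H)$ and $y=P(B|K)$, it reads
\begin{equation}\label{eq:gs}
(A|H)\wedge_{gs}(B|K)=AHBK+x\,\no HBK+y\,AH\no K+z_{gs}\no H\,\no K,
\end{equation}
where $z_{gs}=[P(AHBK)+xP(\no HBK)+yP(AH\no K)]/P(H\vee K)$ is its prevision. In the same way $X|Y$ takes the form (\ref{eq:structure}), with $\mu=\GG(X\wedge Y)/\GG(Y)$.

\subsection{Relative entropy}

For discrete distributions we write $\Ent(p)=-\sum p\ln p$ and $D(p\|r)=\sum p\ln(p/r)$. For numbers $a,b\in[0,1]$, $D(a\|b)$ refers to the corresponding two-point distributions. We use the chain rule and the following standard facts (\cite{cover}).
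\begin{itemize}
\item \emph{Data processing}: $D$ does not increase when the same map, possibly random, is applied to both distributions.
\item \emph{Superadditivity}: if $r$ is the product of its marginals $r_j$, and $p_j$ are the marginals of $p$, then $D(p\|r)\ge\sum_jD(p_j\|r_j)$.
\end{itemize}
Moreover, from $D(a\|b)=\int_b^a\frac{a-s}{s(1-s)}\,ds$ we get
\begin{equation}\label{eq:pinsker}
(a-b)^2\le\tfrac12D(a\|b),\qquad (a-b)^2\le2\max\{a,b\}\,D(a\|b).
\end{equation}

\section{Admissible extensions and random orders}\label{sec:orders}

\subsection{Construction and representation}

We first give a way to produce admissible extensions.

\begin{lemma}\label{lem:construct}
Let $(\Omega,\A,P)$ be a countably additive probability space.

$(a)$ Let $W_1,W_2,\dots$ be a finite or infinite random sequence of points. Suppose that, whenever $P(H)>0$, there is almost surely a first term $W_H$ in $H$, and that it has law $P(\cdot|H)$. Then reading $A|H$ as the event $W_H\in A$ gives an admissible extension.

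$(b)$ The hypothesis of $(a)$ holds if the sequence has a density $g(w_1,\dots,w_{k+1})$ with respect to $P^{\mathbb N}$ such that, almost everywhere, $(i)$ the mean of $g$ in its last argument is $1$, and $(ii)$ the average of $g$ over the permutations of its first $k$ arguments is $1$.
\end{lemma}

\begin{proof}
$(a)$ Condition (A1) is clear. Let $AH\subseteq K$ and $BK\subseteq H$. If $W_{H\vee K}\in AHBK$, both conditionals are true. Conversely, let both be true. The point $W_{H\vee K}$ is $W_H$ or $W_K$, say $W_H$. It lies in $AH\subseteq K$, so it is also $W_K$, and it lies in $AHBK$. This proves (A2).

$(b)$ Consider the event $\{W_1,\dots,W_t\notin H,\ W_{t+1}\in AH\}$. If $t<k$, it depends only on the first $k$ terms. If $t\ge k$, it is symmetric in them. By $(i)$ or $(ii)$, respectively, its probability is $P(\no H)^tP(AH)$. The sum over $t\ge0$ is $P(A|H)$.
\end{proof}

Taking $g=1$ on each finite subalgebra shows that the product extension of any probability is admissible. In particular $\GG$ is an admissible theory.

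Let $p$ be a positive probability on a finite set $\X$. A random linear order $\pi=(\pi_1,\pi_2,\dots)$ of $\X$ is \emph{faithful to $p$} if, for all $\omega\in M\subseteq\X$, the first element of $M$ is $\omega$ with probability $p(\omega)/p(M)$. One example is the \emph{size-biased order}, that is, the order of first appearance in an independent sequence with law $p$. The next lemma is a probabilistic form of the description of atoms in \cite{fgh}.

\begin{lemma}\label{lem:repr}
Let $\PP$ be an admissible extension of $P$, let $\B\subseteq\A$ be a finite subalgebra, and let $\X$ be its set of atoms of positive probability. There is an order of $\X$, faithful to $P$, such that the joint distribution under $\PP$ of the conditional events $A|H$ over $\B$ is that of the events ``the first atom contained in $H$ is contained in $A$''.
\end{lemma}

\begin{proof}
Work in the finite probability space generated by these conditional events, with the null outcomes removed. By (A2), $\PP[(A|H)\wedge(B|H)]=P(AB|H)$. So the conditionals $\omega|H$, with $\omega\in\X$ and $\omega\subseteq H$, are pairwise incompatible and their probabilities sum to $1$. Let $s(H)$ be the unique $\omega$ for which $\omega|H$ is true. The same identity, with $B=\omega$, shows that $A|H$ is true if and only if $s(H)\subseteq A$.

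For $\omega\subseteq H\subseteq K$, (A2) gives $\PP[(\omega|H)\wedge(\omega|K)]=\PP(\omega|K)$. Hence
\begin{equation}\label{eq:sel}
s(K)\subseteq H\subseteq K\quad\Longrightarrow\quad s(H)=s(K).
\end{equation}
Define recursively $K_t=\no{\pi_1\vee\dots\vee\pi_{t-1}}$ and $\pi_t=s(K_t)$, for $1\le t\le|\X|$, with $K_1=\Omega$. This enumerates $\X$. If $\pi_t$ is the first atom contained in $H$, then $H\subseteq K_t$, and $s(H)=\pi_t$ by (\ref{eq:sel}). The order is faithful because $\PP(\omega|H)=P(\omega|H)$.
\end{proof}

\subsection{An entropy bound for faithful orders}

Put $S_t=\{\pi_1,\dots,\pi_t\}$, and call the pairs $(S_{t-1},\pi_t)$ the \emph{steps} of $\pi$. The following fact is classical (\cite{blockmarschak,falmagne}).

\begin{lemma}\label{lem:steps}
For $\omega\notin S$, the probability $\beta(S,\omega)$ that $(S,\omega)$ is a step is the same for all orders faithful to $p$.
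\end{lemma}

\begin{proof}
The element $\omega$ is first in $\X\setminus S$ exactly when all its predecessors are in $S$. Thus $\sum_{S'\subseteq S}\beta(S',\omega)=p(\omega)/(1-p(S))$, which determines $\beta$ by induction on $|S|$.
\end{proof}

The same identity shows that every random order with these step probabilities is faithful.

\begin{example}\label{ex:even}
Let $a,b,c,e$ be four equiprobable cases, and let $\pi$ be uniform on the twelve even permutations of $abce$. The first two positions have the same law as in a uniform permutation, and so do the last two. Each step is determined by one of these two pairs, so $\pi$ is faithful. The even permutations in which $a$ precedes $b$ are
\[
abce,\quad aceb,\quad cabe,\quad ceab,\quad aebc,\quad eacb.
\]
In the first four, $c$ precedes $e$. Hence $(c|(c\vee e))\,|\,(a|(a\vee b))$ has the admissible prevision $2/3$, whereas $|_{gs}$ gives $1/2$.
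\end{example}

Let $\D$ be a family of subsets of $\X$ that is closed under taking subsets, with $\emptyset\in\D$ and $\X\notin\D$. Put $\tau=\min\{t:S_t\notin\D\}$, and call $(\pi_1,\dots,\pi_\tau)$ the \emph{stopped order}. Its steps are exactly the steps $(S,\omega)$ of $\pi$ with $S\in\D$. Therefore, for every real function $f$ of a step,
\begin{equation}\label{eq:additive}
\EE\sum_{t=1}^{\tau}f(S_{t-1},\pi_t)=\sum_{S\in\D}\ \sum_{\omega\notin S}\beta(S,\omega)f(S,\omega),
\end{equation}
and this number is the same for all orders faithful to $p$. The stopped size-biased order gives to each of its possible values the probability
\begin{equation}\label{eq:gamma}
\gamma_p(\pi_1,\dots,\pi_\tau)=\prod_{t=1}^{\tau}\frac{p(\pi_t)}{1-p(S_{t-1})}.
\end{equation}

\begin{lemma}\label{lem:entropy}
If $\nu$ is the law of a stopped order faithful to $p$, then $D(\nu\|\gamma_p)\le\EE_{\gamma_p}\ln[(\tau-1)!]$.
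\end{lemma}

\begin{proof}
By (\ref{eq:gamma}), $\ln\gamma_p$ is a sum over steps. So (\ref{eq:additive}) gives $\EE_\nu\ln\gamma_p=\EE_{\gamma_p}\ln\gamma_p$, that is,
\[
D(\nu\|\gamma_p)=\Ent(\gamma_p)-\Ent(\nu).
\]
(This is an instance of Csisz\'ar's Pythagorean identity \cite{csiszar}.) The last step of the stopped order is the unique step $(S,\omega)$ with $S\in\D$ and $S\cup\{\omega\}\notin\D$. By Lemma \ref{lem:steps} it has the same law under $\nu$ and $\gamma_p$. Let $h$ be the entropy of that law. Then $\Ent(\nu)\ge h$. Given the last step, at most $(\tau-1)!$ stopped orders are possible, so $\Ent(\gamma_p)\le h+\EE_{\gamma_p}\ln[(\tau-1)!]$.
\end{proof}

\section{Merging of iterated conditionals}\label{sec:merge}

\begin{definition}
Let $N\ge1$ and $0<q<1$. Given an admissible theory, a finite family $\Phi$ of formulas of depth $d$ is an \emph{$(N,q)$-family} if, at each level $1,\dots,d$, at most $N$ distinct antecedents occur in $\Phi$, and each of them has $\PP$-prevision at least $q$. We denote by $D(\Phi)$ the relative entropy of the joint distribution of the truth values of $\Phi$ under $\PP$ with respect to their joint distribution under $\GG$.
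\end{definition}

The number of formulas and the number of consequents are not restricted. Throughout this section,
\[
\lambda=-\ln(1-q),\qquad L=\lceil(\ln N)/\lambda\rceil,\qquad m=L+1/q.
\]
Since $\lambda\ge q$, we have $m\le(2+\ln N)/q$.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
For every admissible theory and every $(N,q)$-family $\Phi$ of depth $d$, all the antecedents in $\Phi$ have positive probability under $\GG$, and
\[
D(\Phi)\le(m+m^2+\dots+m^d)\ln m.
\]
\end{theorem}

\begin{proof}
We use induction on $d$. At depth $0$ the two theories coincide. Let $d\ge1$, and let $\Psi$ be the family of all $X$ and $Y$ such that $X|Y$ occurs at level $d$ in $\Phi$. We may assume that $\Psi$ is nonempty. It is an $(N,q)$-family of depth $d-1$. Let $p$ and $r$ be the distributions of its vector of truth values under $\PP$ and $\GG$. By induction $D(p\|r)=D(\Psi)$ is finite. So $r$ is positive on the support $\X$ of $p$, and the antecedents of level $d$ have positive probability under $\GG$.

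\emph{Reduction to stopped orders.} Apply Lemma \ref{lem:repr} to the extension $\PP_d$ of $\PP_{d-1}$ and to the subalgebra generated by $\Psi$. We obtain an order of $\X$ faithful to $p$. Stop it as soon as every antecedent of level $d$ has been true at some element, and let $\nu$ be the resulting law. This rule has the form required in Lemma \ref{lem:entropy}: $\D$ consists of the sets that miss some antecedent.

The theory $\GG$ corresponds to the size-biased order for $r$. Stopped by the same rule, it has the law $\gamma_r$ given by (\ref{eq:gamma}) with $r$ in place of $p$. In both theories the truth values of $\Phi$ are the same function of the stopped order. By data processing,
\begin{equation}\label{eq:split}
D(\Phi)\le D(\nu\|\gamma_r)=D(\nu\|\gamma_p)+\EE_\nu\ln\frac{\gamma_p}{\gamma_r}=D(\nu\|\gamma_p)+D(\gamma_p\|\gamma_r).
\end{equation}
The last equality follows from (\ref{eq:additive}), because $\ln(\gamma_p/\gamma_r)$ is a sum over steps.

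\emph{The two terms.} Let $\xi_1,\xi_2,\dots$ be independent with law $p$, and let $T$ be the first time by which every antecedent of level $d$ has been true. Then $\Pr(T>t)\le N(1-q)^t$. Deleting the repetitions from $(\xi_1,\dots,\xi_T)$ gives a stopped order with law $\gamma_p$ and length $\tau\le T$. Hence Lemma \ref{lem:entropy} gives
\[
D(\nu\|\gamma_p)\le\EE\ln[(T-1)!].
\]
The same deletion, applied to a sequence with law $r$, gives $\gamma_r$. By data processing and Wald's identity,
\[
D(\gamma_p\|\gamma_r)\le\EE\sum_{t=1}^T\ln\frac{p(\xi_t)}{r(\xi_t)}=\EE(T)\,D(\Psi).
\]

\emph{The stopping time.} We have $\Pr(T>L+j)\le(1-q)^j$ for $j\ge0$. So $T$ is stochastically dominated by $T'=L+\Gamma$, where $\Gamma$ is geometric on $\{1,2,\dots\}$ with parameter $q$. The mean of $T'$ is $m$. Its variance $V=(1-q)/q^2$ satisfies $V/m\le1/q-1\le m-1$. For each integer $t\ge1$,
\[
\ln[(t-1)!]\le t\ln t-t+1\le t\ln m+t(t/m-1)-t+1.
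\]
Therefore $\EE\ln[(T-1)!]\le m\ln m+V/m-m+1\le m\ln m$, and $\EE(T)\le m$. Now (\ref{eq:split}) gives $D(\Phi)\le m\ln m+mD(\Psi)$, which completes the induction.
\end{proof}

\begin{remark}[Zero probabilities]\label{rem:zero}
Suppose that $P$ is a coherent conditional probability and that (A1), (A2) hold for all nonimpossible antecedents. For a family of depth one with antecedents $H_1,\dots,H_N$, we may work inside $\mathcal H=H_1\vee\dots\vee H_N$ with the probability $P(\cdot|\mathcal H)$. This does not change the Gilio--Sanfilippo previsions. It is then enough that $P(H_i|\mathcal H)\ge q$, even if $P(\mathcal H)=0$.
\end{remark}

\subsection{Updating by Bayes' Rule}

Let $X_1,\dots,X_n$ be a list of formulas fixed in advance. Choose their truth values at random according to $\PP$. Let $C_i$ be the conjunction of $X_1,\dots,X_{i-1}$, each affirmed or negated according to its truth value. We compare the previsions of the iterated conditional $X_i|C_i$ in the two theories:
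\[
\mu_i=\frac{\PP(X_i\wedge C_i)}{\PP(C_i)},\qquad \mu_i^{gs}=\frac{\GG(X_i\wedge C_i)}{\GG(C_i)}.
\]
When the $X_i$ are conditional events, $C_i$ is a conjunction of conditional events, and $\mu_i^{gs}$ is the prevision of the generalized iterated conditional of \cite{gs21}.

\begin{theorem}\label{thm:merge}
For every admissible theory, if $\{X_1,\dots,X_n\}$ is an $(N,q)$-family of depth $d$, then
\[
\sum_{i=1}^n\EE(\mu_i-\mu_i^{gs})^2\le\tfrac12(m+\dots+m^d)\ln m.
\]
In particular, for $N$ conditional events $A_i|H_i$ with $P(H_i)\ge q$, the sum is at most $\frac12m\ln m$. This is $O(\ln N\ln\ln N)$ for fixed $q$, and it is $o(N)$ whenever $Nq/(\ln N)^2\to\infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper} the relative entropy is finite, so $\GG(C_i)>0$ almost surely. By the chain rule it equals $\sum_i\EE D(\mu_i\|\mu_i^{gs})$. The bound follows from (\ref{eq:pinsker}), and the last assertions from $m\le(2+\ln N)/q$.
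\end{proof}

\begin{example}
An agent is told, one at a time, whether each of a million conditionals holds. They may be related in any way, and each antecedent has probability at least $1/2$. Then $m=22$, and the sum in Theorem \ref{thm:merge} is below $34.1$. So for every admissible notion, the root mean square distance of the million previsions from those of $|_{gs}$ is below $0.006$.
\end{example}

\subsection{Lower bound}

Let $\Delta_d(N,q)$ be the supremum of $D(\Phi)$ over all $(\A,P)$, all admissible theories and all $(N,q)$-families of depth $d$.

\begin{theorem}\label{thm:sharp}
For fixed $d\ge1$ and $q\in(0,1)$,
\[
\Delta_d(N,q)=(1+o(1))\left(\frac{\ln N}{-\ln(1-q)}\right)^{d}\ln\ln N\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

In the extremal theory, the $(k+1)$-th term of the random sequence records the order of the first $k$ terms, with $k$ close to $(\ln N)/\lambda$. No single conditional event detects this, but a compound with $N$ antecedents does. Each further level of nesting repeats the test about $k$ times.

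\subsection{The role of the hypotheses}

The condition on $q$ in Theorem \ref{thm:merge} cannot be relaxed to $q=1/N$.

\begin{example}
Take $J$ blocks of four cases, with all $4J$ cases equiprobable. In each block, independently, draw four independent uniform times in $[0,1]$ and assign them in increasing order along an independent copy of the order of Example \ref{ex:even}. Order all the cases by their times. For any subset of a block, its first element and the rank of that element in the block have the same joint law as under a uniform order, by Lemma \ref{lem:steps}. The same then holds for its first element and its first time. As the blocks are independent, the global order is faithful.

Now list the two conditional events of Example \ref{ex:even} for each block. There are $N=2J$ of them, and their antecedents have probability $1/N$. The blocks are independent in both theories. Thus $|\mu_i-\mu_i^{gs}|=1/6$ for every even $i$.
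\end{example}

Nor can (A2) be restricted to conditional events with the same antecedent.

\begin{example}
Let $A_j,H_j,K_j$, $j\ge1$, be independent events of probability $1/2$. Draw an actual case $W$ with law $P$. For each antecedent $H$, put $W_H=W$ if $W\in H$, and otherwise draw $W_H$ from $P(\cdot|H)$, independently for different $H$ (compare \cite{bradley}). Reading $A|H$ as $W_H\in A$, we obtain (A1), and also (A2) for $H=K$. The conjunction $(A_j|H_j)\wedge(A_j|K_j)$ has prevision $\frac18+\frac1{16}+\frac1{16}+\frac1{16}=\frac5{16}$, while (\ref{eq:gs}) gives $\frac13$. By superadditivity, the relative entropy on the first $J$ conjunctions grows at least linearly in $J$.
\end{example}

\section{Independent repetitions}\label{sec:rep}

For independent experiments we can compare individual previsions, and the bound no longer grows with the number of experiments. The conclusion resembles the square-summability of pricing errors in Ross's arbitrage theory \cite{ross}.

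\begin{theorem}\label{thm:bessel}
Let $\B_1,\B_2,\dots$ be stochastically independent finite subalgebras of $\A$. Let $X_j$ be a formula of depth one over $\B_j$, with at most $n$ antecedents, each of probability at least $q\in(0,1)$. Then every admissible extension satisfies
\[
\sum_j[\PP(X_j)-\GG(X_j)]^2\le16\,n\,q^{-8}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:bessel}.
\end{proof}

For the iterated conditional studied in \cite{cs}, square-summability is the exact restriction, up to scale.

\begin{theorem}\label{thm:l2}
Let $(A_j,H_j,B_j,K_j)$, $j\ge1$, be independent copies of $(A,H,B,K)$ on a countably additive probability space. Assume that the nine constituents generated by $\{A|H,B|K\}$ have positive probability. Put $x=P(A|H)$, $q=\min\{P(H),P(K)\}$ and $\mu_{gs}=z_{gs}/x$. For an admissible extension let
\[
\delta_j=\PP[(B_j|K_j)|(A_j|H_j)]-\mu_{gs}.
\]
$(a)$ Every admissible extension satisfies $\sum_j\delta_j^2\le32\,x^{-2}q^{-8}$.

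\noindent$(b)$ There is $\kappa>0$ such that every real sequence with $\sum_j\delta_j^2\le\kappa^2$ is the sequence of deviations of some admissible extension.
\end{theorem}

\begin{proof}
See Appendix \ref{app:l2}.
\end{proof}

\begin{remark}[The values of the conjunction]
In the setting of Theorem \ref{thm:l2}, let $C$ be one of the nine constituents and let $C_j$ be its copies. Apply Theorem \ref{thm:bessel} to $(A_j|H_j)\wedge(B_j|K_j)\wedge(C_j|\Omega)$ and divide by $P(C)$. The prevision of the conjunction given $C_j$ then converges to the value that (\ref{eq:gs}) takes on $C$. So the values $1,0,x,y,z_{gs}$, which are stipulated in the betting scheme, are recovered as limits in every admissible extension.
\end{remark}

Finally, a theory that treats all repetitions alike can differ from $\GG$ at no depth.

\begin{theorem}\label{thm:unique}
Let $\A$ contain infinitely many independent, identically distributed copies of a finite algebra. Let $X$ be a formula of depth $d\ge1$ over that algebra, with copies $X_1,X_2,\dots$. Suppose that in an admissible theory the previsions of all their antecedents are bounded away from $0$. Then
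\[
\sum_{j=1}^J[\PP(X_j)-\GG(X)]^2=O\big((\ln J)^d\ln\ln J\big).
\]
If moreover $\PP(X_j)$ does not depend on $j$, then it equals $\GG(X)$.
\end{theorem}

\begin{proof}
The first $J$ copies form an $(nJ,q)$-family, with $n$ and $q$ independent of $J$. Under $\GG$ they are independent, because $X_j$ depends only on the $j$-th components of the atoms drawn. Apply superadditivity, (\ref{eq:pinsker}) and Theorem \ref{thm:upper}. For the last claim divide by $J$ and let $J\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The compound prevision theorem, total probability and agreement with the trivalent conjunctions where these coincide do not determine the prevision of a single iterated conditional (Example \ref{ex:even}). They do severely limit how often it can differ from that of $|_{gs}$, provided that the antecedents are not too improbable. Table \ref{tab} collects the results.

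\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
Setting & Measure of disagreement & Size\\ \hline
$N$ antecedents per level, depth $d$ & worst relative entropy & $\sim(\ln N/\lambda)^d\ln\ln N$\\
Fixed list of $N$ conditional events & expected sum of squares & $O(\ln N\ln\ln N)$\\
Independent repetitions, depth one & sum of squares & $O(1)$\\
Repetitions evaluated alike, any depth & difference of previsions & $0$
\end{tabular}
\caption{Disagreement between an admissible theory and the Gilio--Sanfilippo theory, when all antecedents have prevision at least a fixed $q$.}\label{tab}
\end{table}

Two questions remain open. For lists of conditional events, merging in mean square holds when $q\gg(\ln N)^2/N$ and can fail when $q=1/N$; the exact threshold is not determined here. Also, apart from Remark \ref{rem:zero}, the results say nothing about antecedents of prevision zero, which the coherence approach allows.

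\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The upper bound follows from Theorem \ref{thm:upper}, since $m\sim(\ln N)/\lambda$. For the lower bound, fix $\varepsilon\in(0,1)$ and put $k=\lfloor(1-\varepsilon)(\ln N)/\lambda\rfloor$. Then $N(1-q)^k\ge N^\varepsilon$. We take $N$ large, so that in particular $3\le k\le N-2$.

\paragraph{The theory.} A point of $\Omega$ has independent coordinates $(u,c,h^1,\dots,h^d)$. Here $u$ is uniform on $[0,1)$ and $c$ is a uniform permutation of $\{1,\dots,k\}$. Each $h^\ell$ is a vector of $N$ independent bits, equal to $1$ with probability $q$. Put $H_n^\ell=\{h_n^\ell=1\}$. The \emph{mark} of a point is the pair $(\lfloor2^Nu\rfloor,c)$.

For distinct numbers, let $\rho(u_1,\dots,u_k)$ be the permutation that sorts them. The density
\[
g(w_1,\dots,w_{k+1})=k!\;\mathbf 1\{c_{k+1}=\rho(u_1,\dots,u_k)\}
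\]
satisfies $(i)$ and $(ii)$ of Lemma \ref{lem:construct}, so it defines an admissible extension $\PP_1$. For $\ell\ge2$, let $\PP_\ell$ be the product extension of $\PP_{\ell-1}$. The coordinates $u$ and $h^\ell$ of all the terms $W_t$ have the same joint law under $\PP_1$ as under $\GG$. In both cases the bits are independent of all the coordinates $u$ and $c$.

\paragraph{Reading the first terms.} Let $F_t$ be the number of indices $n\le N$ for which $W_t$ is the first term in $H_n^1$. The $N$ hitting times are independent, and each equals $t$ with probability $a_t=q(1-q)^{t-1}$. Let $\mathcal E$ be the event that
\begin{itemize}
\item[(1)] every $H_n^1$ contains one of $W_1,\dots,W_N$;
\item[(2)] the integers $\lfloor2^Nu_t\rfloor$, $t\le N$, are distinct;
\item[(3)] $F_s>F_t$ whenever $s\le k+1$ and $s<t\le N$.
\end{itemize}
For $s,t$ as in (3), put $\theta=\sqrt{a_s/a_t}>1$. Markov's inequality gives
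\[
\Pr(F_s\le F_t)\le\EE\,\theta^{F_t-F_s}=\big[1-(\sqrt{a_s}-\sqrt{a_t})^2\big]^N\le\exp(-q^3N^\varepsilon/4),
\]
because $(\sqrt{a_s}-\sqrt{a_t})^2\ge q(1-q)^k(1-\sqrt{1-q})^2$ and $1-\sqrt{1-q}\ge q/2$. So, in both theories and for large $N$, the event $\mathcal E$ fails with probability at most
\[
N(1-q)^N+N^22^{-N}+N^2\exp(-q^3N^\varepsilon/4)\le\eta:=\exp(-N^{\varepsilon/2}).
\]

Call a list of marks $(v_1,\dots,v_N)$ \emph{matching} if it contains marks $(b_1,c_1),\dots,(b_{k+1},c_{k+1})$ with the following two properties. Their frequencies in the list are strictly decreasing and exceed that of every other mark. Moreover, $b_1,\dots,b_k$ are distinct and $c_{k+1}=\rho(b_1,\dots,b_k)$. Define the formula of depth one
\[
X_1=\bigvee_{(v_1,\dots,v_N)\text{ matching}}\ \bigwedge_{n=1}^N\big(\{\text{mark}=v_n\}\,|\,H_n^1\big).
\]
On $\mathcal E$, the $k+1$ most frequent selected marks are those of $W_1,\dots,W_{k+1}$, in this order. So on $\mathcal E$ the formula $X_1$ is true exactly when $c_{k+1}=\rho(u_1,\dots,u_k)$. It follows that
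\begin{equation}\label{eq:base}
\PP(X_1)\ge1-\eta,\qquad \GG(X_1)\le1/k!+\eta.
\end{equation}

\paragraph{Higher levels.} For $2\le\ell\le d$, put
\[
X_\ell=\bigwedge_{n=1}^N(X_{\ell-1}|H_n^\ell),
\]
where the events $H_n^\ell$ are raised to depth $\ell-1$. In both theories these antecedents are independent and have probability $q$. They are also jointly independent of $X_{\ell-1}$, which does not involve the bits $h^\ell$. Both theories use the product extension at level $\ell$. Hence, if $R$ is the number of distinct values among the $N$ hitting times,
\[
\PP(X_\ell)=\EE\big[\PP(X_{\ell-1})^R\big],\qquad \GG(X_\ell)=\EE\big[\GG(X_{\ell-1})^R\big].
\]
We have $R\le N$, and the estimate for (3) gives $\Pr(R<k)\le\eta$. Therefore
\begin{equation}\label{eq:rec}
1-\PP(X_\ell)\le N[1-\PP(X_{\ell-1})],\qquad \GG(X_\ell)\le\GG(X_{\ell-1})^k+\eta.
\end{equation}
Put $e_\ell=(4/k!)^{k^{\ell-1}}$, which decreases with $\ell$. Since $\ln(1/e_d)$ is bounded by a power of $\ln N$, we have $\eta\le e_d/4$ for large $N$. By (\ref{eq:base}) and (\ref{eq:rec}), induction gives $\GG(X_\ell)\le e_\ell/2$ for all $\ell\le d$. They also give $\PP(X_d)\ge1-N^{d-1}\eta$, which tends to $1$.

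The antecedents of level $\ell$ in $X_d$ are the $H_n^\ell$ and possibly $\Omega$. So $\{X_d\}$ is an $(N+1,q)$-family. From $D(a\|b)\ge a\ln(1/b)-\ln2$ we conclude that
\[
\Delta_d(N+1,q)\ge(1-o(1))\,k^{d-1}\ln(k!/4)=(1-o(1))(1-\varepsilon)^d\left(\frac{\ln N}{\lambda}\right)^d\ln\ln N.
\]
As $\varepsilon$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:bessel}}\label{app:bessel}

It is enough to consider $j\le J$. Let $\pi$ be the order given by Lemma \ref{lem:repr} for the algebra generated by $\B_1,\dots,\B_J$, and let $p$ be the probability on its set $\X$ of nonnull atoms.

We insert repetitions in $\pi$ to obtain a sequence $\xi_1,\xi_2,\dots$. Suppose that the values drawn so far form the set $S_i$. The next term is each $\omega\in S_i$ with probability $p(\omega)$, and it is $\pi_{i+1}$ with the remaining probability $1-p(S_i)$. Almost surely the order of first appearance in $\xi$ is $\pi$.

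If the construction is applied to the size-biased order, the $\xi_t$ are independent with law $p$. Indeed, given the terms drawn so far, $\pi_{i+1}$ then has law $p(\cdot\,|\,\X\setminus S_i)$. We call this the reference law. The vector $(\xi_1,\dots,\xi_t)$ is obtained from the first $\min\{t,|\X|\}$ elements of the order by the same random map in both cases. Apply Lemma \ref{lem:entropy}, with $\D$ the family of sets of size less than $\min\{t,|\X|\}$. By data processing, the relative entropy of the law of this vector with respect to the reference law is at most $\ln[(t-1)!]\le(t-1)^2/2$.

Let $E_{jt}$ be the event that $t\ge1$ is the first time by which $\xi$ has met all the antecedents of $X_j$, and that $X_j$ is true. Let $a_{jt}$ be its probability, and $b_{jt}$ its reference probability. Then $\PP(X_j)=\sum_ta_{jt}$ and $\GG(X_j)=\sum_tb_{jt}$. The event $E_{jt}$ depends only on the atoms of $\B_j$ that contain $\xi_1,\dots,\xi_t$. So, for fixed $t$, these events are independent under the reference law. Data processing and superadditivity give
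\begin{equation}\label{eq:sumD}
\sum_{j\le J}D(a_{jt}\|b_{jt})\le(t-1)^2/2.
\end{equation}

Next let $P(H)\ge q$, and let $\tau_H$ be the position in $\pi$ of the first atom contained in $H$. By Lemma \ref{lem:steps} it has the same law as for the size-biased order. So it is stochastically dominated by a geometric variable with parameter $q$. Given $\pi$, the time at which $\xi$ enters $H$ is a sum of $\tau_H$ independent geometric variables, with parameters $1-p(S_i)\ge q$ for $0\le i<\tau_H$. This time is therefore dominated by a geometric variable with parameter $q^2$. The argument applies to the reference law too, so
\[
\max\{a_{jt},b_{jt}\}\le n(1-q^2)^{t-1}.
\]
Put $\theta=\sqrt{1-q^2}\le1-q^2/2$. The second inequality in (\ref{eq:pinsker}) and (\ref{eq:sumD}) give $\sum_j(a_{jt}-b_{jt})^2\le n(t-1)^2\theta^{2(t-1)}$. By Minkowski's inequality,
\[
\Big(\sum_{j\le J}[\PP(X_j)-\GG(X_j)]^2\Big)^{1/2}\le\sqrt n\sum_{s\ge0}s\theta^s\le\frac{\sqrt n}{(1-\theta)^2}\le\frac{4\sqrt n}{q^4}.
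\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:l2}}\label{app:l2}

Put $X_j=(A_j|H_j)\wedge(B_j|K_j)$. By (\ref{eq:cpt}), $x\delta_j=\PP(X_j)-z_{gs}$. So $(a)$ is Theorem \ref{thm:bessel} with $n=2$.

For $(b)$, all expectations are taken with respect to $P^3$. Let $\Pi$ be the operator that replaces $f(w_1,w_2,w_3)$ by $\frac12[f(w_1,w_2,w_3)-f(w_2,w_1,w_3)]$ and then subtracts the mean in $w_3$. It is a product of two commuting orthogonal projections of $L^2(P^3)$, so it is self-adjoint. Moreover $\|\Pi f\|_\infty\le2\|f\|_\infty$.

Let $\varphi_j(w_1,w_2,w_3)$ be the probability, under $P^{\mathbb N}$, that $X_j$ is true given the first three terms. Put $\psi_j=\Pi\varphi_j$. The $\psi_j$ are independent and identically distributed, with mean $0$ and $|\psi_j|\le1$. They are not almost surely zero. Indeed, take $w_1\in A_jH_j\no{K_j}$ and $w_2\in\no{A_j}H_j\no{K_j}$. Then $\varphi_j(w_2,w_1,w_3)=0$, while $\varphi_j(w_1,w_2,w_3)$ is $1$, $0$ or $y=P(B|K)$, according as $B_j|K_j$ is true, false or void at $w_3$. So $\psi_j=(1-y)/2>0$ when also $w_3\in B_jK_j$. Put $\sigma^2=\EE\psi_j^2>0$.

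For a finite linear combination $Z=\sum_js_j\psi_j$, independence gives $\EE Z^2=\sigma^2\|s\|_2^2$ and $\EE Z^4\le3\|s\|_2^4$. H\"older's inequality gives $\EE Z^2\le(\EE|Z|)^{2/3}(\EE Z^4)^{1/3}$. As in the usual proof of Khinchin's inequality, we obtain
\[
\EE|Z|\ge\alpha\|s\|_2,\qquad \alpha=\sigma^3/\sqrt3.
\]
Set $\kappa=\alpha/2$ and let $\|\delta\|_2\le\kappa$. The linear functional $Z\mapsto x\sum_js_j\delta_j$ is then well defined on the span of the $\psi_j$, and it has norm at most $1/2$ for the norm of $L^1(P^3)$. By the Hahn--Banach theorem there is $f$ with $\|f\|_\infty\le1/2$ and $\EE(f\psi_j)=x\delta_j$ for all $j$.

The function $g=1+\Pi f$ is nonnegative and satisfies $(i)$ and $(ii)$ of Lemma \ref{lem:construct} with $k=2$. The admissible extension that it defines has
\[
\PP(X_j)=\EE(g\varphi_j)=z_{gs}+\EE(f\psi_j)=z_{gs}+x\delta_j.
\]
Dividing by $x$ proves $(b)$. \qed

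\begin{thebibliography}{99}\small
\bibitem{adams} E. W. Adams, \emph{The Logic of Conditionals}, Reidel, 1975.
\bibitem{bacon} A. Bacon, Stalnaker's thesis in context, \emph{Rev. Symb. Log.} 8 (2015) 131--163.
\bibitem{blackwelldubins} D. Blackwell, L. Dubins, Merging of opinions with increasing information, \emph{Ann. Math. Statist.} 33 (1962) 882--886.
\bibitem{blockmarschak} H. D. Block, J. Marschak, Random orderings and stochastic theories of responses, in: \emph{Contributions to Probability and Statistics}, Stanford University Press, 1960.
\bibitem{bradley} R. Bradley, Multidimensional possible-world semantics for conditionals, \emph{Philos. Rev.} 121 (2012) 539--571.
\bibitem{broder} A. Z. Broder, M. Charikar, A. M. Frieze, M. Mitzenmacher, Min-wise independent permutations, \emph{J. Comput. Syst. Sci.} 60 (2000) 630--659.
\bibitem{cantwell} J. Cantwell, Revisiting McGee's probabilistic analysis of conditionals, \emph{J. Philos. Log.} 51 (2022).
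\bibitem{cfgs} L. Castronovo, T. Flaminio, L. Godo, G. Sanfilippo, Towards an algebraic and probabilistic setting for iterated Boolean conditionals, in: \emph{Proc. ECSQARU 2025}.
\bibitem{cs} L. Castronovo, G. Sanfilippo, A probabilistic analysis of selected notions of iterated conditioning under coherence, arXiv:2308.10338 (2023).
\bibitem{cover} T. M. Cover, J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{csiszar} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, \emph{Ann. Probab.} 3 (1975) 146--158.
\bibitem{definetti} B. de Finetti, La logique de la probabilit\'e, in: \emph{Actes du Congr\`es International de Philosophie Scientifique}, Hermann, 1936.
\bibitem{falmagne} J.-C. Falmagne, A representation theorem for finite random scale systems, \emph{J. Math. Psychol.} 18 (1978) 52--72.
\bibitem{fishburn} P. C. Fishburn, Stochastic utility, in: \emph{Handbook of Utility Theory}, vol. 1, Kluwer, 1998.
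\bibitem{fggs22} T. Flaminio, A. Gilio, L. Godo, G. Sanfilippo, Compound conditionals as random quantities and Boolean algebras, in: \emph{Proc. KR 2022}; arXiv:2204.14131.
\bibitem{fggs23} T. Flaminio, A. Gilio, L. Godo, G. Sanfilippo, On conditional probabilities and their canonical extensions to Boolean algebras of compound conditionals, \emph{Int. J. Approx. Reason.} 159 (2023) 108943.
\bibitem{fgh} T. Flaminio, L. Godo, H. Hosni, Boolean algebras of conditionals, probability and logic, \emph{Artif. Intell.} 286 (2020) 103347.
\bibitem{gs14} A. Gilio, G. Sanfilippo, Conditional random quantities and compounds of conditionals, \emph{Studia Logica} 102 (2014) 709--729.
\bibitem{gs21} A. Gilio, G. Sanfilippo, Iterated conditionals and characterization of p-entailment, in: \emph{Proc. ECSQARU 2021}; arXiv:2109.04776.
\bibitem{kaufmann} S. Kaufmann, Conditionals right and left: probabilities for the whole family, \emph{J. Philos. Log.} 38 (2009) 1--53.
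\bibitem{lance} M. Lance, Probabilistic dependence among conditionals, \emph{Philos. Rev.} 100 (1991) 269--276.
\bibitem{mcgee} V. McGee, Conditional probabilities and compounds of conditionals, \emph{Philos. Rev.} 98 (1989) 485--541.
\bibitem{ross} S. A. Ross, The arbitrage theory of capital asset pricing, \emph{J. Econ. Theory} 13 (1976) 341--360.
\bibitem{solomonoff} R. J. Solomonoff, Complexity-based induction systems: comparisons and convergence theorems, \emph{IEEE Trans. Inf. Theory} 24 (1978) 422--432.
\bibitem{stalnaker} R. Stalnaker, Letter to van Fraassen, in: \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol. I, Reidel, 1976.
\bibitem{stalnakerjeffrey} R. Stalnaker, R. Jeffrey, Conditionals as random variables, in: \emph{Probability and Conditionals}, Cambridge University Press, 1994.
\bibitem{vanfraassen} B. van Fraassen, Probabilities of conditionals, in: \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, vol. I, Reidel, 1976.
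\end{thebibliography}

\end{document}
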